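# A Dichotomy for Time-Discounted Loss Minimization in Undirected Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Time-discounted influence maximization (TDIM) pays a campaigner $U(t)$ for each user reached at time $t$. Greedy selection earns a $1-1/e$ fraction of the best payoff for every non-negative decreasing $U$. This guarantee does not control speed: under a mild discount, even a very slow seed set meets it. We therefore study the utility *lost* to delay, and determine when it can be minimized within a constant factor without extra seeds.

We consider connected undirected networks with weighted users, whose edge delays are independent rescaled copies of a positive random variable. We prove a dichotomy for every such variable with finite moments and every non-increasing, polynomially bounded $U$. Suppose that, for some $q$, the loss $U(0)-U(t)$ grows no faster than $t^q$ at every scale, while the distribution function of the delay grows no slower than $t^q$ at every small scale. Then a randomized polynomial-time algorithm achieves a constant factor. In all other cases, every constant factor is **NP**-hard. For example, under Weibull delays of shape $\beta$, the $p$-th moment of the adoption time is approximable if $p\le\beta$ and hard if $p>\beta$.

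## 1. INTRODUCTION

Influence maximization [14] asks for $k$ seed users from whom a campaign spreads as far as possible. Khan [15] argued that a campaigner also cares about when each user is reached, and introduced TDIM. He proved that its objective is sub-modular for every decreasing utility $U$ under three standard cascade models. He also observed, on an example, that time-aware seeds have high closeness centrality.

The resulting $1-1/e$ guarantee says little about speed. Take $U(t)=\alpha^t$ and a connected network in which every edge eventually transmits. As $\alpha\to1$, every seed set earns almost the full payoff. Fast and slow campaigns differ in the *loss* $g(t)=U(0)-U(t)$, which in this limit is proportional to $t$.

A $C$-approximation of the loss does guarantee speed. For $U(t)=-t$, it keeps the mean adoption time within a factor $C$ of the best. For non-negative $U$, it keeps a $1-C\epsilon$ fraction of the full payoff whenever the optimum keeps $1-\epsilon$.

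With fixed delays and $U(t)=-t$, loss minimization is metric $k$-median. Random delays change the problem, because a user with many slow links to seeds can be reached quickly although no single seed is close. We show that approximability depends on how the gain from this pooling compares with the growth of $g$. Theorem 1 gives the exact criterion for undirected networks with independent rescaled delays, assuming finite moments and a polynomially bounded utility. Table 1 lists some consequences.

Table 1: Approximability of the Loss (const: constant factor; hard: every constant is **NP**-hard)

| Utility $U(t)$ | Weibull or gamma, shape $<1$ | Exponential | Rayleigh | Log-normal or fixed |
|---|---|---|---|---|
| $-t$, $\ \alpha^t$, $\ \frac1{1+t}$, $\ \max\{1-ct,0\}$ | hard | const | const | const |
| $-t^2$, $\ e^{-t^2}$ | hard | hard | const | const |
| $-t^3$ | hard | hard | hard | const |
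| deadline | hard | hard | hard | hard |

The first row contains the three utilities tested in [15]. For them, memoryless delays lie exactly on the boundary. Weibull shapes below one, a common model of the bursty timing studied in [13], are already hard. The cause is their excess of very short delays, and their long tails play no role.

**Related Research and Novelty.** Continuous-time diffusion with independent delays is studied in [8]. Leskovec et al. [17] approximate the *reduction* in the detection penalty of an outbreak. In an undirected network our loss is that penalty itself, so Theorem 1 also applies to sensor placement. Goyal et al. [9] prove hardness and bicriteria results for the time needed to reach a coverage target in directed networks. Heavey et al. [11] approximate detection delay with a polylogarithmic excess of sensors, in the spirit of non-metric $k$-median [18].

Medians on stochastic networks go back to Mirchandani and Odoni [19]. Random shortest-path metrics on complete graphs are analyzed in [3]. Metric $k$-median has a constant-factor approximation [5], and a recent preprint reports the threshold $1+2/e$ for its version with specified facilities [20]. Those algorithms work in one fixed metric.

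To our knowledge, no earlier work determines which utilities and delays permit a constant factor. Our algorithm follows the filter-and-close outline of [5]. It also borrows the two-pass constructions of [6] and [16], pipage rounding [1, 4], and the sprinkling idea from percolation. The main new ingredients are a packing inequality valid for every compatible pair (Theorem 2) and a matching reduction (Theorem 5).

## 2. PRELIMINARIES

A network is a connected undirected graph $(V,E)$ on $n$ nodes, with user weights $w_u\ge0$ and edge scales $c_e>0$. Edge $e$ has delay $c_eY_e$, where the $Y_e$ are independent copies of a random variable $Y>0$ with distribution function $F$. Let $d$ be the resulting shortest-path distance. A seed set $S$ influences $u$ at time $d(u,S)=\min_{s\in S}d(u,s)$. The utility $U:[0,\infty)\to\mathbb R$ is non-increasing, and $g=U(0)-U$.

PROBLEM 1 (LOSS MINIMIZATION). *Fix $U$ and $Y$. Given a network and a budget $1\le k\le n$, find a non-empty set $S$ with $|S|\le k$ that minimizes*
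$$\mathcal L(S)=\sum_{u\in V}w_u\,\mathbb E\,g(d(u,S)).$$

Its optimal solutions are those of TDIM. Running times count a sample of a delay, an evaluation of $U$, and an arithmetic operation as one step each.

We call $U$ and $Y$ *compatible* if there are $q\ge0$ and $A\ge1$ such that, for all $\lambda\ge1$,
$$g(\lambda t)\le A\lambda^q g(t)\qquad(t>0),\tag{C1}$$
$$F(\lambda s)\ge \lambda^qF(s)/A\qquad(0<\lambda s\le1).\tag{C2}$$

THEOREM 1. *Let $U$ be non-increasing and polynomially bounded, and let $Y>0$ have finite moments of all orders.*

*(a) If $U$ and $Y$ are compatible, Problem 1 has a randomized polynomial-time constant-factor approximation.*

*(b) Otherwise, approximating Problem 1 within any constant factor is **NP**-hard.*

Part (a) follows from Theorem 3, and part (b) from Theorems 4 and 5.

### 2.1 Diffusion Models

**Standard Delay Laws.** If $F(s)=\Theta(s^\beta)$ near zero, then (C2) holds exactly for $q\le\beta$. This covers Weibull and gamma laws of shape $\beta$, including the exponential ($\beta=1$) and Rayleigh ($\beta=2$) laws. For fixed and log-normal delays, (C2) holds for every $q$. The four rows of Table 1 satisfy (C1) exactly for $q\ge1$, for $q\ge2$, for $q\ge3$, and never. This gives the table.

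**Regular Instances.** Our algorithm allows each edge its own law. Put $\bar q=\max\{1,q\}$. An instance with independent $Y_e>0$ is *$(q,A)$-regular* if $g$ satisfies (C1), every $Y_e$ satisfies (C2), and
$$\mathbb E[Y_e^{\bar q}\mid Y_e\ge1]\le A$$
whenever the conditioning event has positive probability. A compatible pair with $\mathbb EY^{\bar q}<\infty$ gives regular instances after enlarging $A$.

**Independent Cascade with Retries.** Suppose an active user tries edge $e$ at every step and succeeds with probability $p_e$. Take $c_e=1/p_e$. Then $\Pr(Y_e\le s)$ vanishes for $s<p_e$ and lies in $[s/3,s]$ for $p_e\le s\le1$. Also $\mathbb E[Y_e\mid Y_e\ge1]\le2$. These instances are therefore $(1,3)$-regular for every convex $U$. The single-attempt model of [15], in which an edge may never transmit, is outside our results.

### 2.2 Properties of Regular Instances

Fix a $(q,A)$-regular instance. If $g(t)=0$ for some $t>0$, then (C1) gives $g\equiv0$. If $q=0$, the values of $g$ on $(0,\infty)$ agree within a factor $A$, so the $k$ heaviest users are an $A$-approximation. Hence we assume that $q>0$ and that $g(t)>0$ for $t>0$.

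LEMMA 1. *Replacing every $Y_e$ by $\min\{Y_e,1\}$ decreases $\mathbb E\,g(d(u,S))$ by a factor of at most $A^2$.*

PROOF. Let $u\notin S$. Condition on the truncated delays, and take a shortest path from $u$ to $S$, of length $t$. Its original length is $\Lambda t$, where $\Lambda\ge1$ is a convex combination of the variables $\max\{1,Y_e\}$. Each has conditional $\bar q$-th moment at most $A$, and so does $\Lambda$ by Jensen's inequality. Finally, $g(\Lambda t)\le A\Lambda^{\bar q}g(t)$. □

All delays are truncated in this way until the end of Section 3. Write
$$\delta(u,v)=g(d(u,v)),\qquad L(u,S)=\mathbb E\,\delta(u,S),\qquad L(u,\emptyset)=\infty.$$
Put $B=\max\{A^2,2^qA\}$. Until the end of Section 3, hidden constants depend only on $B$. We write $S+i$ and $S-i$ for adding and removing a node. "Nearest" refers to $d$, with ties broken in a fixed order.

Let $\delta_1,\delta_2,\dots$ come from independent copies of the delays. Let $\delta^{(m)}$ come from their edgewise minimum over the first $m$ copies. Then $\delta^{(m)}\le\min_{i\le m}\delta_i$. Concatenating two paths and using (C1) gives, for $i,i'\in\{1,2\}$,
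$$\delta^{(2)}(u,v)\le B\max\{\delta_i(u,a),\delta_{i'}(a,v)\}.\tag{1}$$

The next lemma explains the role of compatibility: $m$ attempts per edge reduce the loss by a factor of only $O(m)$.

LEMMA 2. *For every $m\ge1$ there is a coupling in which $\delta\le Bm\,\delta^{(m)}$ on all pairs of nodes.*

PROOF. Put $\lambda=(Am)^{1/q}$, and let $Y_e^{(m)}$ be the minimum of $m$ copies of $Y_e$. If $\lambda s<1$, then (C2) gives
$$\Pr(Y_e^{(m)}\le s)\le m\Pr(Y_e\le s)\le\Pr(Y_e\le\lambda s).$$
If $\lambda s\ge1$, the last probability is one by truncation. So we can couple $Y_e\le\lambda Y_e^{(m)}$, independently over the edges. Now (C1) gives $\delta\le A\lambda^q\delta^{(m)}=A^2m\,\delta^{(m)}$. □

LEMMA 3. *Let $S,J$ be non-empty node sets.*

*(a) Let $Z=\Phi(\delta)$, where $\Phi$ is non-negative, non-decreasing and positively homogeneous of degree one in the array $\delta$. Then*
$$\Pr(Z\le b)\,\mathbb EZ\le Bb\quad(b>0),\qquad \mathbb EZ^2\le24B^2(\mathbb EZ)^2.$$

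*(b) $L(u,S)\le2B^2\big(L(u,J)+\max_{j\in J}L(j,S)\big)$.*

*(c) If the node of $J$ nearest to $u$ lies in $S$ with probability at least $1/3$, then $L(u,S)\le36B\,L(u,J)$.*

PROOF. (a) Let $\pi=\Pr(Z\le b)$. By Lemma 2,
$$\Pr(Z>Bmb)\le\Pr\Big(\min_{i\le m}\Phi(\delta_i)>b\Big)=(1-\pi)^m.$$
Summing over $m\ge0$ gives the first bound. For the second, take $b=2\mathbb EZ$, so that $\pi\ge1/2$, and use $\sum_{m\ge0}(2m+1)2^{-m}=6$.

(b) Lemma 2 gives $L(u,S)\le2B\,\mathbb E\delta^{(2)}(u,S)$. Go from $u$ to the nearest node of $J$ in copy 1, continue to $S$ in copy 2, and apply (1).

(c) The claim is trivial if $u\in J$. Otherwise Markov's inequality gives $\Pr(\delta(u,S)\le6L(u,J))\ge1/6$, and (a) applies. □

A *fractional seed set* is a vector $y\ge0$ with total mass $y(V)\ge1$. Define
$$Z_u=\min\Big\{\sum_a x_a\delta(u,a):0\le x\le y,\ \sum_ax_a=1\Big\},\qquad\ell_u=\mathbb EZ_u.$$
If $y$ is the indicator of $S$, then $\ell_u=L(u,S)$. Lemma 3(a) applies to $Z_u$. Moreover, for every $b$,
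$$Z_u\ge b-\sum_ay_a\,(b-\delta(u,a))_+.\tag{2}$$

The following theorem says that well-separated users cannot share fractional seeds. The coefficient of $y(V)$ is exactly one, which will let us respect the budget.

THEOREM 2. *Let $|J|\ge2$, and put $\psi_j=L(j,J-j)$. Every fractional seed set satisfies*
$$|J|-y(V)\le32B^4\sum_{j\in J}\frac{\ell_j}{\psi_j}.$$

PROOF. Put $\epsilon=1/(24B^4)$ and $b_j=\epsilon\psi_j$. Let $G_j$ be the event $\delta^{(2)}(j,J-j)>Bb_j$. By Lemmas 2 and 3(a),
$$1-\Pr(G_j)\le\Pr\big(\delta(j,J-j)\le2B^2b_j\big)\le2B^3\epsilon\le\tfrac14.$$
Define
$$\gamma_j(a)=\mathbb E\big[(1-\delta_1(j,a)/b_j)_+\mid G_j\big].$$
Apply (2) in copy 1 with $b=b_j$, and integrate over $G_j$. This gives
$$1-\sum_ay_a\gamma_j(a)\le\frac{4\ell_j}{3b_j}=32B^4\frac{\ell_j}{\psi_j}.$$
It therefore suffices to prove that $\sum_j\gamma_j(a)\le1$ for every node $a$.

If $a\in J$, then $\gamma_j(a)=0$ for $j\ne a$. So fix $a\notin J$. For $c\in\{1,2\}$, let $H_{j,c}$ be the event $\delta_c(j,a)\le b_j$. Put
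$$p_j=\Pr(H_{j,1}),\qquad e_j=\Pr(G_j\cap H_{j,1}).$$
Then $\gamma_j(a)\le\frac43e_j$.

The events $G_j\cap(H_{j,1}\cup H_{j,2})$ are pairwise disjoint. Indeed, if those of $j\neq j'$ both occur and $b_j\ge b_{j'}$, then (1) gives $\delta^{(2)}(j,j')\le Bb_j$, contradicting $G_j$.

We use Harris's inequality [10]: bounded increasing functions of independent variables are non-negatively correlated.

**Case 1.** *Every $p_j$ is at most $2/3$.* Given copy 1, the event $G_j$ is increasing in the delays of copy 2, while $H_{j,2}$ is decreasing. Hence $\Pr(G_j\cap H_{j,1}\cap H_{j,2})\le p_je_j$. By symmetry of the two copies,
$$\Pr\big(G_j\cap(H_{j,1}\cup H_{j,2})\big)\ge(2-p_j)e_j\ge\gamma_j(a).$$
Disjointness finishes this case.

**Case 2.** *Some $p_i$ exceeds $2/3$.* Let $\mu=L(a,i)$. Lemma 3(a) gives $\mu\le\frac32Bb_i$. Lemma 3(b) gives $\psi_i\le2B^2(\mu+L(a,J-i))$. Together these imply
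$$L(a,J-i)\ge\psi_i/(4B^2).$$

Suppose $G_j\cap H_{j,1}$ occurs for some $j\ne i$. Then (1) forces $\delta_2(a,i)>b_j\ge\delta_1(a,J-i)$. By disjointness, independence and Lemma 3(a),
$$\sum_{j\ne i}\gamma_j(a)\le\tfrac43\Pr\big(\delta_1(a,J-i)\le\delta_2(a,i)\big)\le\frac{16B^3\mu}{3\psi_i}\le\frac{\mu}{4Bb_i}.$$

On the other hand, Lemma 3(a) gives $\Pr(\delta(i,a)>\mu/(2B))\ge1/2$, and $\mu/(2B)\le b_i$. Harris's inequality now yields
$$1-\gamma_i(a)=\mathbb E\big[\min\{1,\delta_1(i,a)/b_i\}\mid G_i\big]\ge\mathbb E\min\{1,\delta(i,a)/b_i\}\ge\frac{\mu}{4Bb_i}.$$
The last two displays give $\sum_j\gamma_j(a)\le1$. □

## 3. ALGORITHMS

THEOREM 3. *On $(q,A)$-regular instances, a polynomial-time algorithm finds at most $k$ seeds whose loss is, with probability at least $2/3$, at most $C(q,A)$ times the minimum.*

We first describe a rounding procedure that uses exact expectations. Its input is a fractional seed set with $y(V)\le k+\frac12$, together with numbers $r_u\ge\ell_u$.

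**Filtering.** Put $K=2^{15}B^5$, and order the users by non-decreasing $r_u$. Start with $J_1=J=\emptyset$.

1. Scan $V$ forward, adding $u$ to $J_1$ if currently $L(u,J_1)>Kr_u$.
2. Scan $J_1$ backward, adding $j$ to $J$ if currently $L(j,J)>Kr_j$.

LEMMA 4. *For all $u\in V$ and $j\in J$,*
$$L(u,J)=O(r_u),\qquad \psi_j:=L(j,J-j)\ge\frac{Kr_j}{36B},\qquad r_j=O\big(r_u+L(u,j)\big).$$

PROOF. Let $P_u$ consist of the members of $J_1$ that are not later than $u$. Then $L(u,P_u)\le Kr_u$, and every $i\in P_u$ has $L(i,J)\le Kr_i\le Kr_u$. Lemma 3(b) gives the first bound.

The second bound is trivial if $|J|=1$. Otherwise split $J-j$ into its members earlier and later than $j$. The two scans ensure that $L(j,\cdot)>Kr_j$ on each part. One part contains the nearest node with probability at least $1/2$, so Lemma 3(c) applies.

The third bound is immediate unless $j$ is later than $u$. In that case,
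$$Kr_j<L(j,P_u)\le2B^2\big(L(j,u)+Kr_u\big).\qquad\square$$

If $|J|\le k$, we return $J$. Otherwise we must remove $|J|-k\ge1$ nodes.

**Choosing Removable Seeds.** For $j\in J$, let $\pi_j$ be the distribution of the node of $J-j$ nearest to $j$. We give each $j$ two bits, as in [16]. Scanning forward, choose the first bit of $j$ to minimize the $\pi_j$-mass of earlier nodes with the same first bit. Scanning backward, choose the second bit likewise against the later nodes. The nodes agreeing with $j$ in both bits then have $\pi_j$-mass at most $1/2$.

Among the four classes, let $I$ maximize $\sum_{j\in I}r_j/\psi_j$. Since $y(V)\le k+\frac12$, Theorem 2 gives
$$|J|-k\le2\big(|J|-y(V)\big)\le256B^4\sum_{j\in I}r_j/\psi_j.$$
Choose $(z_j)_{j\in I}$ proportional to $r_j/\psi_j$, with sum $|J|-k$. By Lemmas 4 and 3(c), every $j\in I$ satisfies
$$z_j\le256B^4\,\frac{r_j}{\psi_j}\le\frac12,\qquad L(j,J\setminus I)\le36B\,\psi_j.\tag{3}$$
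In particular, $J\setminus I$ is non-empty.

**Rounding.** Apply randomized pipage rounding [1, 4] to $z$. That is, repeatedly move two fractional coordinates in opposite directions, by a mean-zero step that makes one of them integral. The result is a set $Q\subseteq I$ of size $|J|-k$. We return $J\setminus Q$.

LEMMA 5. *Every user satisfies $\mathbb E\,L(u,J\setminus Q)=O(r_u)$.*

PROOF. We have
$$\delta(u,J\setminus Q)=\int_0^\infty\mathbf 1\big[\{j\in J:\delta(u,j)\le b\}\subseteq Q\big]\,db.$$
Thus $L(u,J\setminus Q)$ is super-modular in $Q$, and its multilinear extension is concave along every pipage step. It therefore suffices to bound the loss of the set $S$ obtained by removing each $j\in I$ *independently* with probability $z_j$.

If $u\in J$, the claim follows from (3). Otherwise put $D=L(u,J)>0$ and
$$h_j=\Pr\big(j\text{ is the node of }J\text{ nearest to }u,\ \delta(u,J)\le2D\big).$$
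Then $h(J)\ge1/2$. By Lemma 3(a), every non-empty $T\subseteq J$ satisfies
$$h(T)\,L(u,T)\le2BD.\tag{4}$$

Let $i$ maximize $h_i$. Lemma 3(b) and (4) give $h_iL(u,S)=O(D+h_iL(i,S))$. Also $h(S-i)L(u,S)\le2BD$. Adding these and using (3),
$$L(u,S)=O\!\left(\frac{D+h_i\psi_i\mathbf 1[i\notin S]}{h(S+i)}\right).\tag{5}$$
The numerator and denominator are independent.

Let $\kappa=\mathbb E[1/h(S+i)]$. Clearly $h_i\kappa\le1$. Summing only over nodes with $h_j>0$, we also have
$$1\ge\mathbb E\sum_{j\in S-i}\frac{h_j}{h(S-i)}=\sum_{j\ne i}h_j\Pr(j\in S)\,\mathbb E\frac1{h_j+h(S-i-j)}\ge\frac{\kappa}{2}\,h(J-i).$$
The last step uses $h_j\le h_i$ and $z_j\le1/2$. Hence $\kappa\,h(J)\le3$, and so $\kappa\le6$.

Taking expectations in (5), and using (3), Lemma 4 and (4), we get
$$\mathbb E\,L(u,S)=O(D+h_ir_i)=O\big(D+r_u+h_iL(u,i)\big)=O(r_u).\qquad\square$$

PROOF OF THEOREM 3. By Lemma 1 we may work with truncated delays. Draw $N$ samples of all delays, and let $\hat\ell_u(y)$ be the sample mean of $Z_u$. Minimize $\sum_uw_u\hat\ell_u(y)$ over $y\in[0,1]^V$ with $y(V)=k$. This is a linear program. Round each coordinate up to a multiple of $1/(2n)$. Now $y(V)\le k+\frac12$, and no $\hat\ell_u$ has increased.

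Fix a grid vector of mass at least one and a user with $\ell_u>0$. Lemma 3(a) gives $\Pr(Z_u>\ell_u/(2B))\ge1/2$. By Hoeffding's inequality, $\hat\ell_u\ge\ell_u/(8B)$ except with probability $e^{-N/8}$. There are at most $(2n+1)^n$ grid vectors. Thus, for a suitable $N=O(n\log n)$, the numbers $r_u=8B\hat\ell_u(y)$ all satisfy $r_u\ge\ell_u$ with probability at least $0.99$.

The sum $\sum_uw_ur_u$ is at most $8B$ times the sample loss of an optimal seed set. The expectation of that sample loss is the optimum. Lemmas 4 and 5, with Markov's inequality, give the claimed factor.

It remains to replace exact expectations by estimates. The rounding uses at most $3n$ values of $L$. By Lemma 3(a) and Chebyshev's inequality, $O(n)$ fresh samples per value estimate all of them within a factor two, with probability at least $0.99$. This changes Lemma 4 and the bound on $z_j$ by constant factors, and multiplying $K$ by eight keeps $z_j\le1/2$.

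Likewise, $O(n)$ samples per node estimate all the $\pi_j$ within $\ell_1$-distance $1/6$, with probability at least $0.99$. The class of $j$ then has true $\pi_j$-mass at most $2/3$, which suffices for Lemma 3(c). □

**Time Complexity.** The algorithm performs $O(n^2\log n)$ single-source shortest-path computations and solves one linear program of polynomial size. The constraint matrix has entries in $\{0,\pm1\}$, so the program is solvable in strongly polynomial time [23]. The approximation factor is large, and we have not optimized it.

## 4. HARDNESS

We return to untruncated delays and to the hypotheses of Theorem 1. Call $g$ *doubling* if $g(2t)\le Ag(t)$ for some $A$ and all $t$. The non-doubling case adapts the usual hardness argument for $k$-center [12].

THEOREM 4. *If $g$ is not doubling, approximating Problem 1 within any constant is **NP**-hard.*

PROOF. There is $\epsilon_0>0$ for which the following is **NP**-hard [2, 21]: given a bounded-degree graph with $m$ edges and no isolated vertices, distinguish whether its minimum vertex cover has size at most $k$ or at least $k+\epsilon_0m$.

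Fix a large $\Gamma$. Since $g$ is not doubling, some $t$ satisfies $g(1.5t)>\Gamma g(t)$. Choose a rational $c$ with $c\,\mathbb EY\in[0.8t,0.9t]$.

Replace every edge by a midpoint of weight one, joined to each endpoint by an *arm*: a path of $h$ edges of scale $c/h$. All other weights are zero. To ensure connectivity, add a path through the original vertices, using edges of a large constant scale.

As $h\to\infty$, the length $\Lambda$ of an arm converges in probability to $c\,\mathbb EY$, and all its moments stay bounded. Since $g$ is polynomially bounded, a large constant $h$ gives $\mathbb E\,g(\Lambda)\le2g(1.5t)/\Gamma$. A vertex cover therefore has loss at most $2m\,g(1.5t)/\Gamma$.

Conversely, take any seed set. Move each seed to the original vertex on its arm, choosing either endpoint for a midpoint. Suppose the resulting set misses an edge $uv$. Every path from its midpoint to a seed then crosses one full arm, followed by another full arm or an added edge at $u$ or $v$. The degrees are bounded, so we may choose the constants so that all these arms and edges have length at least $0.75t$ with probability at least $1/2$.

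Each missed edge thus costs at least $g(1.5t)/2$. When a cover of size $k$ exists, a $C$-approximation misses at most $4Cm/\Gamma$ edges. Taking $\Gamma>4C/\epsilon_0$ distinguishes the two cases. □

From now on, $g$ is doubling with an integer constant $A\ge2$, and the pair is incompatible. Then $g>0$ on $(0,\infty)$, and (C1) holds with $q=\log_2A$. Also $F>0$ on $(0,\infty)$, since otherwise (C2) would hold for every $q$. We first find a range of scales on which $g$ outgrows $F$.

LEMMA 6. *For all $M>1$ and $\xi>0$, there are $s,t>0$ with $t/s$ rational, and a power of two $\lambda\ge1$, such that*
$$F(\lambda s)\le\xi,\qquad\frac{g(\lambda t)}{g(t)}\ge M\,\frac{F(\lambda s)}{F(s)},\tag{6}$$
$$\frac{F(\nu s)}{F(s)}\le\frac{g(\nu t)}{g(t)}\quad\text{for every power of two }\nu\in[1,\lambda].\tag{7}$$

PROOF. For $\lambda\ge1$, define
$$G(\lambda)=\sup_{t>0}\frac{g(\lambda t)}{g(t)},\qquad H(\lambda)=\inf_{0<s\le1/\lambda}\frac{F(\lambda s)}{F(s)}.$$
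Both functions are finite and non-decreasing. The first is sub-multiplicative and the second is super-multiplicative. By Fekete's lemma, $\log G/\log\lambda$ tends to its infimum $p$, and $\log H/\log\lambda$ tends to its supremum $\beta\le\infty$.

Suppose $G\le A'H$ for a constant $A'$. Then $p\le\beta$. If $p<\beta$, any $q$ strictly between them satisfies (C1) and (C2). If $p=\beta$, then $\lambda^p\le G\le A'H\le A'\lambda^p$, so $q=p$ satisfies them. Both conclusions contradict incompatibility.

Hence $g(\lambda t)F(s)/(g(t)F(\lambda s))$ is unbounded over triples with $\lambda s\le1$. By doubling, large values require large $\lambda$. Fix $0<x\le1$ with $F(x)\le\xi$. Replace $\lambda$ by a power of two in $[x\lambda/2,x\lambda]$, and change $t$ by a factor of at most two to make $t/s$ rational. By doubling, the ratio drops by a factor bounded in terms of $x$ and $A$. This achieves (6).

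Finally, let $\nu$ minimize $g(\nu t)/F(\nu s)$ over the powers of two in $[1,\lambda]$. Replacing $(s,t,\lambda)$ by $(\nu s,\nu t,\lambda/\nu)$ preserves (6) and gives (7). □

We also need edges that are rarely fast but not too costly. For $0<\eta<1$ there is an integer $\rho(\eta)\ge1$ such that, for every $\tau>0$, some rational scale $c$ satisfies
$$\Pr(cY\le\tau)\le\eta,\qquad\mathbb E\,g(cY)\le\rho(\eta)\,g(\tau).$$
Indeed, choose $x>0$ with $F(x)\le\eta$ and $c\in[\tau/x,2\tau/x]$, and use doubling and the finite moments of $Y$. We call an edge of this scale *$(\eta,\tau)$-slow*.

**Label Cover.** An instance consists of a bipartite graph on $V_1\cup V_2$, label sets $\Sigma_1,\Sigma_2$, and a map $\pi_{ab}:\Sigma_1\to\Sigma_2$ for each edge $ab$. A labeling satisfies $ab$ if $\pi_{ab}$ sends the label of $a$ to that of $b$.

For every $\kappa>0$, it is **NP**-hard to distinguish fully satisfiable instances from those in which at most a $\kappa$ fraction of the edges can be satisfied [2, 7, 22]. This holds with all degrees on $V_i$ equal to $\Delta_i$ and $2\le|\Sigma_i|\le\sigma$, where $\Delta_1,\Delta_2,\sigma$ depend only on $\kappa$.

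We may copy the vertices on each side uniformly, replacing every edge by a complete bipartite graph. This preserves the optimum, as one sees by choosing a random copy of each vertex. Hence the two degrees can be made any multiples of $\Delta_1$ and $\Delta_2$.

THEOREM 5. *If $g$ is doubling and the pair is incompatible, approximating Problem 1 within any constant is **NP**-hard.*

PROOF. Fix an integer $\Gamma\ge2$, and put $\theta=1/(20A\Gamma^2)$. Take Label Cover with $\kappa=\theta^2/8$, and set
$$\eta=\frac{\theta}{16\sigma},\qquad M=\frac{4\rho(\eta)A\Gamma^3}{\eta},\qquad\xi=\frac{\eta}{\Delta_1\Delta_2}.$$
Apply Lemma 6, and normalize $g(t)=1$. Let $\nu$ be the least power of two with $g(\nu t)\ge\Gamma$. Then $2\le\nu\le\lambda$. Doubling and (7) give
$$g(\nu t)\le A\Gamma,\qquad F(\nu s)\le A\Gamma F(s).$$

Since $F(\lambda s)\le\xi$, we can choose the degree $N'$ on $V_1$ and the degree $N$ on $V_2$ so that
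$$\eta\le N'F(\lambda s)\le2\eta,\qquad\Gamma\le NF(s)\le2\Gamma.$$
Put $m=|V_2|$ and $R=N/N'$. Then $|V_1|=Rm$, and
$$\frac{8\sigma}{\theta}\le R\le\frac{2\Gamma}{\eta}\cdot\frac{F(\lambda s)}{F(s)}.\tag{8}$$
All parameters other than $m$ are independent of the instance.

**Construction.**

- For each $a\in V_1$, create a *block*. It has one *anchor* of weight $W=1/(R\rho(\eta)A\Gamma)$, and a *port* $(a,x)$ of weight zero for each $x\in\Sigma_1$. Join the anchor to its ports by $(\eta,\nu t)$-slow edges.
- For each $b\in V_2$ and $x'\in\Sigma_2$, create a *test* $(b,x')$ of weight one. Join all tests in a path of $(\frac1{20},\nu t)$-slow edges, keeping the tests of each $b$ consecutive.
- For each edge $ab$ and each $x\in\Sigma_1$, join $(a,x)$ to $(b,\pi_{ab}(x))$ by an edge of scale $t/s$.

The budget is $k=Rm+m(|\Sigma_2|-1)$.

**Case 1.** *Some labeling satisfies every edge.* Seed the port of the label of each $a\in V_1$. Seed all tests except the one corresponding to the label of each $b\in V_2$.

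The anchors lose at most $Rm\cdot W\rho(\eta)A\Gamma=m$ in total. Each of the $m$ unseeded tests has $N$ seeded ports as neighbors. One of these edges has delay at most $t$, except with probability $(1-F(s))^N\le e^{-\Gamma}$. The test also has an independent slow edge to a seeded test. Its expected loss is therefore at most $1+e^{-\Gamma}\rho(\frac1{20})A\Gamma$.

The total loss is at most $c_0m$, where $c_0=2+A\rho(\frac1{20})$ does not depend on $\Gamma$.

**Case 2.** *No labeling satisfies more than a $\kappa$ fraction of the edges.* We show that every seed set $S$ has loss at least $\Gamma m/4$.

A block has at most $\sigma N'$ outgoing edges. With probability at least $1-2\sigma\eta\ge1/2$, all of them have delay above $\lambda t$. By (6) and (8), the anchor of a block without seeds contributes at least
$$\tfrac12Wg(\lambda t)\ge\frac{M\eta}{4\rho(\eta)A\Gamma^2}=\Gamma.$$
So we may assume that fewer than $m/4$ blocks have no seed. The budget then leaves more than $3m/4$ tests unseeded.

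In each block with a seeded port, call one such port *main* and the other seeded ports *surplus*. There are at most $k-(Rm-m/4)\le\sigma m$ surplus ports, each adjacent to $N/R$ tests. By (8), at most $m/8$ tests have more than $\theta N$ surplus neighbors.

Let $f_{b,x'}N$ be the number of main neighbors of $(b,x')$. Then $\sum_{x'}f_{b,x'}\le1$. Label $V_1$ by its main ports, arbitrarily where there is none, and label $V_2$ optimally. The fraction of satisfied edges is at least
$$\frac1m\sum_b\max_{x'}f_{b,x'}\ge\frac1m\sum_{b,x'}f_{b,x'}^2.$$
This is at most $\theta^2/8$, so at most $m/8$ tests have $f_{b,x'}>\theta$.

Consequently, at least $m/2$ unseeded tests have at most $2\theta N$ seeded ports as neighbors. Fix one. A simple path from it to $S$ starts in one of three ways: with a slow edge, with an edge to a seeded port, or with two distinct edges through an unseeded port. Since $NF(\nu s)\le2A\Gamma^2$ and $N'F(\nu s)\le2\eta$, the probability that some such path has length at most $\nu t$ is at most
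$$\frac2{20}+2\theta\cdot2A\Gamma^2+\sigma\cdot2A\Gamma^2\cdot3\eta<\frac12.$$
Each of these tests loses at least $g(\nu t)/2\ge\Gamma/2$, which proves the bound.

Case 2 used its hypothesis only for the labeling read from $S$. Thus any seed set of loss below $\Gamma m/4$ yields, in polynomial time, a labeling of value above $\kappa$. A $C$-approximation distinguishes the two cases once $\Gamma>4Cc_0$. □

## 5. CONCLUSIONS

Sub-modularity gives all non-negative decreasing utilities the same guarantee on payoff. The loss separates them. On weighted undirected networks with independent rescaled delays, and under the moment and growth assumptions of Theorem 1, a constant factor is achievable when one power function lies between the growth of the loss and the growth of the delay distribution near zero. It is **NP**-hard otherwise. Three questions remain open: the best constants on the tractable side, the growth of the best ratio on the hard side, and the classification for edges that may never transmit.
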